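# Tracking the Best Disjunction by Counting Promotions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auer and Warmuth showed that WINNOW, with a lower limit on its weights, predicts almost as well as the best disjunction that changes over time. Their proof follows a relative entropy between the weights and the moving target. We obtain the same theorems, with identical constants, from two short counts of the promotions made by the algorithm. The first count does not involve the target, and the second does not involve the prediction rule. One argument covers the randomized and the deterministic algorithm, with attribute errors, for both shifting and fixed targets.

**Keywords:** on-line learning, mistake bounds, concept drift, WINNOW, attribute errors

## 1. Introduction

Littlestone (1988) introduced WINNOW, which learns a short disjunction of $n$ attributes with a number of mistakes logarithmic in $n$. The algorithm multiplies weights by a factor $\alpha$ when it misses a positive example (a *promotion*) and lowers them when it misses a negative one (a *demotion*). Auer and Warmuth (1998) added randomized predictions and a floor below which no weight may fall. Their main result bounds the mistakes of this algorithm, SWIN, against a target that is both noisy and changing.

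This paper gives a simpler proof of that result. It is self-contained, and the only analytic fact it uses is $\ln w\le w-1$.

### 1.1. The basic setup

In each trial the learner sees a Boolean vector, predicts its label, and is then told the label. The learner is compared with a monotone disjunction, which is charged one *attribute error* for each input bit that must be flipped to make it correct.

Let $P$ be the number of promotions. Our first count ignores the disjunction and looks only at the sum of the weights. If each promotion is granted an allowance of $\ln\alpha$, then the total $P\ln\alpha$ pays both for the growth of this sum and, at a fixed price, for all expected mistakes.

### 1.2. Shifting disjunctions

When the target changes, each literal spends certain intervals of time in it. We call these intervals its *stays*. Apart from attribute errors, every promotion raises the weight of some literal during one of its stays, and no weight falls during a stay. Hence $P$ is bounded in terms of the weights at the two ends of each stay. This is our second count.

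The final sum of the weights occurs in the two counts with opposite signs. It cancels when they are added, and what remains is exactly the bound of Auer and Warmuth.

### 1.3. Related work

The plan of controlling demotions through the total weight, and promotions through the relevant weights, is due to Littlestone (1988). The closest argument to ours is in the survey of Blum (1998), who applies this plan to a drifting disjunction. He obtains $O(Z\log n)$ mistakes for $Z$ shifts, for a deterministic algorithm on noise-free examples. This is weaker than the theorems below, whose constants give the optimal leading term after tuning. Attribute errors were analyzed by Littlestone (1991). Keeping weights from becoming too small, and then arguing interval by interval, goes back to Littlestone and Warmuth (1994).

The only earlier proof of the full theorems that we know is the entropic one of Auer and Warmuth. Later work went toward greater generality. Gentile and Warmuth (1998) analyze WINNOW through the hinge loss, Herbster and Warmuth (2001) derive shifting bounds from Bregman projections, and Mesterharm (2003) tracks linear threshold functions.

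Our contribution is to carry out the elementary plan without any loss, including for randomized predictions. To do so we measure demotions by the part of each weight above the floor, group the trials by stays, and keep the final total weight in both counts.

### 1.4. Organization of the paper

Sections 2 and 3 fix the notation and describe SWIN. Section 4 states the theorems and Section 5 proves them. Section 6 compares the proof with the original one.

## 2. Notation

An example sequence $S$ consists of pairs $(\mathbf x_t,y_t)\in\{0,1\}^n\times\{0,1\}$ for $t=1,\dots,T$. A *target schedule* consists of vectors $\mathbf u_1,\dots,\mathbf u_T\in\{0,1\}^n$, where $\mathbf u_t$ stands for the disjunction of the attributes $i$ with $u_{t,i}=1$. Put $\mathbf u_0=\mathbf 0$. We write $Z^+$ for the number of pairs $(t,i)$ with $u_{t-1,i}<u_{t,i}$, and $Z^-$ for the number with $u_{t-1,i}>u_{t,i}$.

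The number of attribute errors in trial $t$ is the least number of bits of $\mathbf x_t$ that must be flipped for the disjunction $\mathbf u_t$ to output $y_t$. We use two consequences of this definition:

- If $y_t=1$ and the trial has no attribute error, then $u_{t,i}=x_{t,i}=1$ for some $i$.
- If $y_t=0$, then every $i$ with $u_{t,i}=x_{t,i}=1$ is an attribute error.

The class $\mathcal S(Z^+,Z^-,A,n)$ contains the sequences on which some schedule with $Z^+$ additions and $Z^-$ removals has at most $A$ attribute errors in total. The class $\mathcal S_0(k,A,n)$ is defined likewise for a fixed disjunction of $k$ literals. A superscript $\le$ means that $Z^+,Z^-$, or $k$, are only upper bounds. Finally, $M(\mathrm{SWIN},S)$ is the number of wrong predictions of SWIN on $S$.

## 3. The Algorithm

Table 1 describes the algorithm of Auer and Warmuth.¹ Throughout, its parameters satisfy

$$\alpha>1,\qquad 0\le\beta<\frac{\ln\alpha}{\alpha-1},\qquad w_0>0,\qquad w_0\ge\frac\beta n .$$

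All weights are then positive and at least $\beta/n$ at all times.

*Table 1.* Algorithm SWIN.

> **Start** with $w_{0,i}=w_0$ for all $i$.
>
> **Prediction.** In trial $t$ compute $r_t=\mathbf w_{t-1}\cdot\mathbf x_t$. Output 1 with probability $p(r_t)$, and 0 otherwise.
>
> **Promotion.** If $y_t=1$ and $p(r_t)<1$, put $w_{t,i}=\alpha w_{t-1,i}$ for each $i$ with $x_{t,i}=1$.
>
> **Demotion.** If $y_t=0$ and $p(r_t)>0$, put $w_{t,i}=\max\{w_{t-1,i}/\alpha,\ \beta/n\}$ for each $i$ with $x_{t,i}=1$.
>
> All other weights keep their values.

There are two choices of $p$, given in terms of the thresholds

$$\theta_0=\frac{\ln\alpha+2\beta}{\alpha+1},\qquad \Theta=\frac{\alpha\ln\alpha+(\alpha-1)\beta}{\alpha^2-1},\qquad \theta_1=\frac{\ln\alpha}{\alpha-1}.$$

**(RAND)** $p(r)=0$ for $r\le\theta_0$, $p(r)=1$ for $r\ge\theta_1$, and $p$ interpolates linearly in between.

**(DET)** $p(r)=0$ for $r\le\Theta$, and $p(r)=1$ for $r>\Theta$.

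Under either rule the weights are determined by $S$. They do not depend on the random predictions.

## 4. Results

The following are Theorems 1–3 of Auer and Warmuth (1998).² Their other upper bounds are deduced from these three.

**THEOREM 1 (RANDOMIZED VERSION)** *Suppose SWIN uses (RAND) with $\alpha>1$, $0<\beta<\frac{\ln\alpha}{\alpha-1}$ and $w_0=\beta/n$. Every $S\in\mathcal S(Z^+,Z^-,A,n)$ satisfies*

$$\mathbf EM(\mathrm{SWIN},S)\le\alpha\,\frac{A\ln\alpha+Z^+\ln\frac{n}{e\beta}+Z^-\ln(e\alpha)+\beta}{\ln\alpha-(\alpha-1)\beta}.$$

*When $\beta\le n/e$, this extends to $\mathcal S^{\le}(Z^+,Z^-,A,n)$.*

**THEOREM 2 (DETERMINISTIC VERSION)** *Suppose SWIN uses (DET) with parameters as in Theorem 1. Every $S\in\mathcal S(Z^+,Z^-,A,n)$ satisfies*

$$M(\mathrm{SWIN},S)\le(\alpha+1)\,\frac{A\ln\alpha+Z^+\ln\frac{n}{e\beta}+Z^-\ln(e\alpha)+\beta}{\ln\alpha-(\alpha-1)\beta}.$$

*When $\beta\le n/e$, this extends to $\mathcal S^{\le}(Z^+,Z^-,A,n)$.*

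From now on let $c=\alpha$ for (RAND) and $c=\alpha+1$ for (DET).

**THEOREM 3 (NON-SHIFTING CASE)** *Suppose SWIN uses either rule with $\alpha>1$, $\beta=0$ and $w_0>0$. Every $S\in\mathcal S_0(k,A,n)$ satisfies*

$$\mathbf EM(\mathrm{SWIN},S)\le c\,\frac{A\ln\alpha+k\ln\frac1{ew_0}+nw_0}{\ln\alpha}.$$

*When $w_0\le1/e$, this extends to $\mathcal S_0^{\le}(k,A,n)$.*

## 5. Counting Analysis

Fix $S$. Let $P$ be the number of promotions, let $W_t=\sum_i w_{t,i}$, and let $m_t$ be the probability of a mistake in trial $t$.

### 5.1. Promotions pay for mistakes

Put

$$\Delta=\ln\alpha-(\alpha-1)\beta>0,\qquad q_t=\frac{\ln\alpha-(\alpha-1)r_t}{\Delta}.$$

At $r_t=\theta_0,\Theta,\theta_1$ the quantity $(\alpha+1)q_t$ equals $2,1,0$, respectively. So (RAND) predicts 0 with probability $\frac{\alpha+1}2q_t$, truncated to $[0,1]$, and (DET) predicts 0 exactly when $q_t\ge\frac1{\alpha+1}$.

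*In a promotion,* $q_t\ge m_t/c>0$. For (RAND) this holds because $0<m_t\le\frac{\alpha+1}2q_t\le\alpha q_t$. For (DET) it is the condition for predicting 0. Therefore

$$W_t-W_{t-1}=(\alpha-1)r_t=\ln\alpha-\Delta q_t\le\ln\alpha-\frac\Delta c\,m_t. \tag{1}$$

*In a demotion,* $(1-q_t)/\alpha\ge m_t/c$. For (RAND) this says $m_t\le1-q_t$, which is trivial if $q_t\le0$ and otherwise follows from $m_t=1-\frac{\alpha+1}2q_t$. For (DET) it follows from $q_t<\frac1{\alpha+1}$. The weights with $x_{t,i}=1$ exceed the floor $\beta/n$ by a total of at least $r_t-\beta$, and each keeps at most a fraction $1/\alpha$ of its excess. Therefore

$$W_t-W_{t-1}\le-\Bigl(1-\frac1\alpha\Bigr)(r_t-\beta)=-\Delta\,\frac{1-q_t}\alpha\le-\frac\Delta c\,m_t. \tag{2}$$

In every other trial $m_t=0$ and $W_t=W_{t-1}$. Summing over all trials gives the first count.

**LEMMA 1** *Under either prediction rule,*

$$\frac\Delta c\,\mathbf EM(\mathrm{SWIN},S)\le P\ln\alpha+nw_0-W_T .$$

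### 5.2. The target limits the promotions

Take a schedule with $A_1$ attribute errors on positive examples and $A_0$ on negative examples, where $A_0+A_1\le A$. Consider the ratios $w_{t,i}/w_{t-1,i}$ for all pairs $(t,i)$ with $u_{t,i}=1$.

Every promotion without an attribute error contributes a ratio equal to $\alpha$, so there are at least $P-A_1$ such ratios. A ratio below 1 requires $y_t=0$ and $x_{t,i}=1$, so there are at most $A_0$ of those, and each is at least $1/\alpha$. The product of all the ratios is thus at least $\alpha^{P-A}$.

Call $(i,s,f)$ a *stay* if $[s,f]$ is a maximal interval of trials on which $u_{t,i}=1$. The ratios telescope within each stay, which gives the second count.

**LEMMA 2** *For any schedule with at most $A$ attribute errors,*

$$\alpha^{P-A}\le\prod_{\text{stays }(i,s,f)}\frac{w_{f,i}}{w_{s-1,i}} .$$

### 5.3. Proofs of the theorems

**Proof of Theorems 1 and 2.** No weight ever exceeds $\alpha$. Indeed, $w_0\le\beta<\theta_1<1$, and a promotion has $q_t>0$, so it multiplies only weights that are at most $r_t<\theta_1<1$.

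Write each factor in Lemma 2 as $(ew_{f,i})/(ew_{s-1,i})$. There are $Z^+$ stays, and each has denominator at least $e\beta/n$. Exactly $Z^-$ stays end before trial $T$, and each of these has numerator at most $e\alpha$. The other stays end at $T$, belong to distinct literals, and have numerators $ew_{T,i}\le e^{w_{T,i}}$. Hence

$$\alpha^{P-A}\le\Bigl(\frac n{e\beta}\Bigr)^{Z^+}(e\alpha)^{Z^-}e^{W_T}.$$

Take logarithms and substitute into Lemma 1, where $nw_0=\beta$. The term $W_T$ cancels, leaving

$$\frac\Delta c\,\mathbf EM(\mathrm{SWIN},S)\le A\ln\alpha+Z^+\ln\frac n{e\beta}+Z^-\ln(e\alpha)+\beta .$$

This is Theorem 1 for $c=\alpha$ and Theorem 2 for $c=\alpha+1$. If $\beta\le n/e$, the right side is nondecreasing in $Z^+$ and $Z^-$, which gives the extensions. □

**Proof of Theorem 3.** Now $\Delta=\ln\alpha$, and there are $k$ stays, each covering $[1,T]$. Their denominators equal $ew_0$, and their numerators again have product at most $e^{W_T}$. So $\alpha^{P-A}\le(ew_0)^{-k}e^{W_T}$, and Lemma 1 gives the bound. It is nondecreasing in $k$ if $w_0\le1/e$. □

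**Remark.** Every missed positive example causes a promotion. In the setting of Theorems 1 and 2, each factor in Lemma 2 is at most $\alpha n/\beta$. So SWIN misses at most $A+Z^+\log_\alpha(\alpha n/\beta)$ positive examples, under both rules and for every outcome of the random predictions.

## 6. Conclusion

The tracking bounds for SWIN follow at full strength from two elementary counts. The original proof splits the change of a relative entropy in each trial into three terms, for the shift, the multiplicative update and the floor. Each term involves both the weights and the target, and the second is expanded around a corrected copy of the instance.

Here there is no distance to the target and no such decomposition. The prediction rule and the cost of the floor are handled in (1) and (2), where no target appears. Noise is handled by counting the ratios above and below 1. Shifts need no step of their own, since they only mark the ends of the stays.

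Three small ingredients are shared with the original proof. The first is the bound $\alpha$ on the weights. The second is $ew\le e^w$, which appears there as the nonnegativity of the relative entropy. The third is the pair of inequalities between $q_t$ and $m_t$. These are equivalent to conditions (4) and (5) of Auer and Warmuth, who leave their verification to the reader. In the variable $q_t$ that verification comes down to $1\le\frac{\alpha+1}2\le\alpha$.

## Notes

1. Auer and Warmuth apply the floor to every weight after every update. Since $w_0\ge\beta/n$, it can only affect a weight that has just been divided by $\alpha$, so the two descriptions agree.

2. The original statements of Theorems 1 and 2 formally allow the two endpoint values of $\beta$, which add nothing. At $\beta=\ln\alpha/(\alpha-1)$ the denominator vanishes and there is no finite bound. At $\beta=0$ the bound is infinite unless $Z^+=0$. In that case all weights are zero and the target is always empty, so SWIN and the target both always predict 0, and there are at most $A$ mistakes.
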